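# Covariance Operator Estimation: Sharp Constants, an Obstacle Problem, and the Limits of Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the exact asymptotic minimax risk, in operator norm, for estimating an $L^q$-sparse covariance operator of a Gaussian random field. With sparsity level $S$ and $N$ samples, the risk is $(1+o(1))S(\Lambda\log(1/S)/N)^{(1-q)/2}$, where $\Lambda$ is given by an obstacle problem for subharmonic functions. Thresholding attains this risk when $N$ is subpolynomial in $1/S$. When $N$ is polynomial in $1/S$, no threshold attains it, and we construct an estimator that does.

## 1. Introduction

This paper computes the error of the best estimator of a sparse covariance operator. Its starting point is the main theorem of Al-Ghattas, Chen, Sanz-Alonso and Waniorek [1, Theorem 2.2], which extends sparse covariance matrix estimation [4, 7] to Gaussian random fields. That theorem controls the thresholded sample covariance through a sparsity level and the expected supremum of the field. Later work proved a lower bound of the same order [2] and treated strongly varying variances [3]. All these results hold up to unspecified constants.

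The first contribution is a non-asymptotic bound for thresholding with leading constant one and an explicit threshold. It needs neither continuity nor boundedness of the field.

The second and main contribution is the minimax risk up to a factor $1+o(1)$, for every moment of the error. Exact constants are classical for sparse normal means, where thresholding is optimal [11]. In operator norm the biases of small entries add up along a row, while the noise partly cancels. The best balance between these effects is set by an extremal problem in the complex plane.

The third contribution is to decide when thresholding is asymptotically minimax. This happens exactly when the sample size is subpolynomial in the inverse sparsity level. As the sample size approaches the end of the sparse regime, the lower bound on the inefficiency of thresholding tends to $(\pi/2)^{(1-q)/2}$.

Section 2 presents the three theorems, Sections 3–5 prove them, and Section 6 concludes. Appendix A states two external results.

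**Notation.** We write $\|\cdot\|$ for the operator norm and identify kernels with their integral operators. The measure of a set $T$ is $|T|$. The variables $\xi,\xi'$ are independent standard normals with density $\phi$. The symbol $\lesssim$ hides constants that do not depend on $N$, $S$ or the field.

## 2. Main Results

Subsection 2.1 treats thresholding, Subsection 2.2 gives the minimax risk, and Subsection 2.3 compares the two.

### 2.1. Thresholding with Leading Constant One

Let $u$ be a random field on $D=[0,1]^d$ with covariance function $k$ and covariance operator $\mathcal C$. Given samples $u_1,\dots,u_N$, put
$$U_x=(u_1(x),\dots,u_N(x)),\qquad \widehat k(x,x')=\langle U_x,U_{x'}\rangle/N .$$
The thresholded estimator $\widehat{\mathcal C}_\rho$ has kernel $\widehat k\,\mathbf 1\{|\widehat k|\ge\rho\}$.

**Assumption 2.1.** The fields $u,u_1,\dots,u_N$ are i.i.d., centered, Gaussian and jointly measurable. Moreover:

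(i) $\sup_x k(x,x)\le1$.

(ii) $\sup_x\int_D|k(x,x')|^q\,dx'\le S$, where $q\in(0,1)$ and $0<S\le1/e$.

In the notation of [1], $S=R_q^q$. Throughout, $L=\log(1/S)$. The Schur test gives $\|\mathcal C\|\le S$.

For continuous fields, the bound in [1, Theorem 2.2] reads
$$\big[\mathbb E\|\widehat{\mathcal C}_{\widehat\rho_N}-\mathcal C\|^p\big]^{1/p}\lesssim_p S\rho_N^{1-q}+\rho_Ne^{-\frac cpN(\rho_N\wedge\rho_N^2)}.\tag{2.1}$$
In the main case $\rho_N\asymp N^{-1/2}\mathbb E\sup_xu(x)$, and $\widehat\rho_N$ is its empirical version.

**Theorem 2.2.** *Let Assumption 2.1 hold and put $\rho_0=\sqrt{2L/N}$. For $p\ge1$ and $\eta\in(0,1)$ there is $c=c(p,\eta)$ such that, if $N\ge cL$, then*
$$\|\widehat{\mathcal C}_\rho-\mathcal C\|\le S\rho^{1-q}+\Xi\qquad\text{simultaneously for all }\rho\ge(1+\eta)\rho_0,$$
*where the random variable $\Xi\ge0$ satisfies*
$$[\mathbb E\,\Xi^p]^{1/p}\le c\,S\rho_0^{1-q}\big(L^{-1/2}+\rho_0^{q/2}\big).$$

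**Remark 2.3.** Suppose that $L\le N\le S^{-1/q}$ and $\rho_N\ge N^{-1/2}$. Then the right side of (2.1) is $\gtrsim S\rho_0^{1-q}$, whatever the expected supremum is. With $c$ as in (2.1), the first term is this large if $cN\rho_N^2\ge L/4$. Otherwise the second term exceeds $N^{-1/2}S^{1/4}$, which suffices.

### 2.2. Exact Minimax Risk

Define
$$\mathcal R_p=\inf_{\widetilde{\mathcal C}}\ \sup\ \big[\mathbb E\|\widetilde{\mathcal C}-\mathcal C\|^p\big]^{1/p}.$$
The infimum is over all estimators, and the supremum is over all fields satisfying Assumption 2.1.

**Assumption 2.4.** The exponent $q$ is fixed, $S\to0$, $N/L\to\infty$, and $q\log N/L\to a\in[0,1)$.

The sample covariance has error $\lesssim\sqrt{S/N}+1/N$ by [13], which is smaller than $S\rho_0^{1-q}$ when $a>1$. Thus $a<1$ is, apart from its boundary, the whole range in which the sparse rate is useful.

For $A>0$, $B\ge0$ and $z=\alpha+i\beta$, let
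$$V(z)=\tfrac12\big[\beta^2+\min(\alpha^2-A,\,B)\big].$$
Let $\mathcal H(A,B)$ be the set of subharmonic functions $h$ on $\mathbb C$ with $h\le V$ on $\mathbb C$ and $h\le0$ on $\mathbb R$. Define
$$\tau(A,B)=\inf\Big\{t>0:\sup_{h\in\mathcal H(A,B)}h(t)=0\Big\},\qquad \Lambda(a)=\tau\big(1-a,\tfrac a2\big)^2 .$$

**Theorem 2.5.** *Under Assumption 2.4, for every fixed $p\ge1$,*
$$\mathcal R_p=(1+o(1))\,S\left(\frac{\Lambda(a)\log(1/S)}{N}\right)^{\frac{1-q}2}.$$
*The same holds over the class of [1], that is, for continuous fields with $\sup_xk(x,x)=1$.*

For $a>0$ the optimal estimator has kernel $N^{-1/2}f(\sqrt N\,\widehat k)$, after a preliminary step that equalizes variances. The scalar function $f$ discards entries below $\sqrt{2(1-a)L/N}$ and reweights the others. The weights remove the bias down to the lower level $\sqrt{\Lambda(a)L/N}$.

The definition of $\mathcal H$ records the constraints on the entire function $f*\phi$. The two branches of $V$ limit the variance at zero and nonzero entries, respectively. The condition on $\mathbb R$ limits the bias.

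**Remark 2.6.** Consider the small lengthscale model of [1], in which $k(x,x')=k_1(|x-x'|/\lambda)$, $0\le k_1\le1$ and $\lambda\to0$. We may take $S=\lambda^d\int_{\mathbb R^d}k_1^q$. Also $\|\mathcal C\|\ge\iint k\sim\lambda^d\int_{\mathbb R^d}k_1$. Under Assumption 2.4 we therefore obtain relative error at most
$$(1+o(1))\,\frac{\int k_1^q}{\int k_1}\left(\frac{\Lambda(a)\log(\lambda^{-d})}N\right)^{\frac{1-q}2}.$$

### 2.3. The Constant and the Limits of Thresholding

**Theorem 2.7.** (i) *We have $\Lambda(0)=2$ and*
$$\frac4\pi\le\frac{\Lambda(a)}{1-a}<2\qquad(0<a<1).$$
*This ratio is nonincreasing in $a$ and tends to $4/\pi$ as $a\to1$.*

(ii) *Under Assumption 2.4,*
$$\inf_{\rho\ge0}\ \sup\ \mathbb E\|\widehat{\mathcal C}_\rho-\mathcal C\|\ge(1-o(1))\,S\left(\frac{2(1-a)\log(1/S)}N\right)^{\frac{1-q}2}.$$

Consequently, thresholding at the best deterministic level is asymptotically minimax if and only if $a=0$.

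The factor $(1-a)L\sim\log(1/(SN^q))$ corresponds to the logarithm of dimension over squared sparsity. That logarithm appears in known rates for spiked covariances [10] and sparse linear functionals [8]. To our knowledge, the constant $\Lambda$ and the strict inefficiency of thresholding are new.

## 3. Thresholding with Leading Constant One

### 3.1. Rows of the Sample Covariance

We control one row at a time and discard the few rows on which the control fails.

**Lemma 3.1.** *Let $W$ be a random kernel and let $G\subset D$ be a random set with $\mathbb P(x\notin G)\le\varepsilon$ for all $x$. For $p\ge2$,*
$$\big[\mathbb E\|W\mathbf 1_{(G\times G)^c}\|^p\big]^{1/p}\le(2\varepsilon)^{1/(2p)}\sup_{x,x'}\big[\mathbb E|W(x,x')|^{2p}\big]^{1/(2p)}.$$

*Proof.* The operator norm is at most the $L^2(D^2)$ norm, which is at most the $L^p(D^2)$ norm. Apply Fubini and Cauchy–Schwarz. ∎

**Lemma 3.2.** *Let $\zeta$ be a centered Gaussian field with variances at most $\bar\sigma^2$ and covariance operator of norm at most $S$. For $T\subset D$ and $y,r\ge0$, with probability at least $1-e^{-r}$,*
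$$\|(|\zeta|-\bar\sigma y)_+\|_{L^2(T)}\le\bar\sigma|T|^{1/2}e^{-y^2/4}+\sqrt{2Sr}.$$

*Proof.* The first term bounds the mean, because $\mathbb E(|\xi|-y)_+^2\le e^{-y^2/2}$. The left side is a $1$-Lipschitz function of $\zeta\in L^2$, so Gaussian concentration applies. ∎

Fix $x$ with $\sigma_x^2=k(x,x)>0$; rows with $\sigma_x=0$ vanish. Put
$$\nu_x=\frac{|U_x|}{\sigma_x\sqrt N},\qquad\zeta_x(x')=\Big\langle\frac{U_x}{|U_x|},\,U_{x'}-\frac{k(x,x')}{\sigma_x^2}U_x\Big\rangle .$$
Then $N\nu_x^2\sim\chi^2_N$. The field $\zeta_x$ is centered Gaussian and independent of $U_x$, with covariance $k(x',x'')-k(x,x')k(x,x'')/\sigma_x^2$. This covariance is dominated by $k$, so Lemma 3.2 applies to $\zeta_x$. Moreover,
$$\widehat k(x,x')=\nu_x^2k(x,x')+N^{-1/2}\sigma_x\nu_x\zeta_x(x').\tag{3.1}$$

### 3.2. Proof of Theorem 2.2

We may assume $p\ge2$ and, after renaming $\eta$, that $\rho\ge(1+3\eta)\rho_0$. Constants depend only on $p$ and $\eta$. Let $\Delta=\widehat k-k$. Separating the cases $|\widehat k|<\rho$ and $|\widehat k|\ge\rho$ gives
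$$\big|\widehat k\mathbf 1\{|\widehat k|\ge\rho\}-k\big|\le\rho^{1-q}|k|^q+W,\qquad W=|\Delta|\,\mathbf 1\big\{|k|>\eta\rho_0\text{ or }|\Delta|\ge(1+2\eta)\rho_0\big\}.$$
By the Schur test, it suffices to bound $\Xi=\|W\|$.

The set $T_x=\{x':|k(x,x')|>\eta\rho_0\}$ has measure $\lesssim S\rho_0^{-q}$. By Lemma 3.2 and chi-square concentration, with probability at least $1-4e^{-2pL}$,
$$|\nu_x^2-1|\lesssim\rho_0,\qquad\|\zeta_x\|_{L^2(T_x)}\lesssim|T_x|^{1/2}+\sqrt{SL},\qquad\|(|\zeta_x|-\sqrt{2L})_+\|_{L^2}^2\lesssim SL .$$
Let $G$ be the set of $x$ for which these bounds hold. For $x\in G$, (3.1) yields
$$\int_{T_x}W(x,x')\,dx'\lesssim S\rho_0+\frac{|T_x|+\sqrt{SL|T_x|}}{\sqrt N}\lesssim S\rho_0^{1-q}\big(L^{-1/2}+\rho_0^{q/2}\big).$$
Suppose now that $x'\notin T_x$ and $W(x,x')\ne0$. When $N/L$ is large enough, (3.1) forces $|\zeta_x(x')|\ge(1+\eta)\sqrt{2L}$. Hence
$$W(x,x')\lesssim N^{-1/2}|\zeta_x(x')|\lesssim(NL)^{-1/2}\big(|\zeta_x(x')|-\sqrt{2L}\big)_+^2,$$
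and the integral over $T_x^c$ is $\lesssim S\rho_0$. The Schur test now bounds $W\mathbf 1_{G\times G}$. By Lemma 3.1, the rest of $W$ contributes $\lesssim SN^{-1/2}$. ∎

## 4. Exact Minimax Risk

In this section $A=1-a$, $B=a/2$ and $\tau=\tau(A,B)$. We use Theorem 2.7(i), whose proof is independent of this section. A quantity is *negligible* if it is $O(e^{-rL})$ for every fixed $r$. All estimates are uniform over the fields considered.

### 4.1. Construction of the Scalar Rule

Let $J(y)=\min\{e^{y^2/4-AL/2},\,e^{BL/2}\}$.

**Lemma 4.1.** *Let $a>0$ and $t_1>\tau$. There are $\delta_0,K>0$ such that, for all large $L$, some odd $C^1$ function $f$ satisfies:*

(A) *$f(y)=0$ for $|y|\le\sqrt{2AL}$, and $f(y)=y$ for $|y|\ge K\sqrt L$.*

(B) *$|f'|\le e^{-\delta_0L}J$.*

(C) *$|\mathbb Ef(\theta+\xi)-\theta|\le|\theta|\,\mathbf 1\{|\theta|\le t_1\sqrt L\}+o(1)$, uniformly in $|\theta|\le L$.*

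*Proof.* *Step 1: strict inequalities.* We use the harmonic function
$$Q_t(z)=\tfrac12\big[\beta^2-(\alpha-t)^2\big].$$
Choose $t_0\in(0,t_1)$ with $\sup_{\mathcal H}h(t_0)=0$. Fix $\epsilon>0$ so small that $t=t_0/\sqrt{1-\epsilon}<t_1$ and $\epsilon'=\epsilon t^2/6<1$. For $b>0$, take $h\in\mathcal H(A,B)$ with $h(t_0)\ge-b$, and set
$$h_1(z)=(1-\epsilon')\,h(\sqrt{1-\epsilon}\,z)+\epsilon Q_t(z).$$
Since $\alpha^2+\frac12(\alpha-t)^2\ge t^2/3$ and $B>0$, there are $\delta,c>0$, independent of $b$, such that
$$h_1\le V-4\delta-4c|z-t|^2\ \text{ on }\mathbb C,\qquad h_1\le-4c(\alpha-t)^2\ \text{ on }\mathbb R,\qquad h_1(t)\ge-b.\tag{4.1}$$
Fix $b$ with $4b\le\delta$ and $9b\le c\min(t,t_1-t)^2$.

*Step 2: an entire probability density.* We follow Demailly's method of approximating subharmonic functions [9]. Let $h_1^r(z)$ be the supremum of $h_1$ on the disc of radius $r$ about $z$. For a small fixed $r$,
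$$h_1^r\le V-3\delta-2c|z-t|^2\ \text{ on }\mathbb C,\qquad h_1^r\le b-2c(\alpha-t)^2\ \text{ for }|\beta|\le r .$$
For large $|\alpha|$, the second bound follows from the first part of (4.1). For bounded $\alpha$, it follows from the second part and upper semicontinuity.

Let $F$ be given by Theorem A.1 with $\psi=Lh_1$. The mean value inequality gives
$$|F(z)|^2\lesssim(1+|z-t|)^4e^{bL+Lh_1^r(z)}.$$
The entire function $H(z)=F(z)\overline{F(\bar z)}$ is nonnegative on $\mathbb R$, and $H(t)=1$. For large $L$,
$$|H|\le e^{L(V-2\delta-c|z-t|^2)}\ \text{ on }\mathbb C,\qquad|H|\le e^{L(3b-c(\alpha-t)^2)}\ \text{ for }|\beta|\le r .$$
Cauchy's estimate gives $|H'|\lesssim e^{3bL}$ on $\mathbb R$, so $\int_{\mathbb R}H\ge e^{-4bL}$. Thus
$$\varrho(w)=\frac{H(w/\sqrt L)}{\sqrt L\int_{\mathbb R}H}$$
is a probability density on $\mathbb R$ with mass at most $e^{-bL}$ outside $[0,t_1\sqrt L]$. For $w=w_1+iw_2$,
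$$|\varrho(w)|\le\exp\Big(\tfrac12\big[w_2^2+\min(w_1^2-AL,\,BL)\big]-\delta L-c|w-t\sqrt L|^2\Big).\tag{4.2}$$

*Step 3: deconvolution.* Define the real function
$$\kappa(y)=\mathbb E\varrho(y+i\xi)=\frac1{i\sqrt{2\pi}}\int_{\operatorname{Re}w=w_1}\varrho(w)e^{(w-y)^2/2}\,dw .$$
By (4.2), the integral converges and does not depend on $w_1$. Taking $w_1=y/2$ and $w_1=y$ gives
$$|\kappa(y)|+|\kappa'(y)|\lesssim(1+|y|)\,e^{-\delta L}\min\big\{e^{y^2/4-AL/2},\ e^{BL/2-c(y-t\sqrt L)^2}\big\}.\tag{4.3}$$
The mean value property gives $\kappa*\phi(\theta)=\mathbb E\varrho(\theta+\xi+i\xi')=\varrho(\theta)$. In particular $\int\kappa=1$. Put
$$\chi(y)=\int_{-\infty}^y\kappa+\int_{-\infty}^{-y}\kappa,\qquad f_1(y)=y\chi(y)-\chi'(y).$$
If $\Psi$ is the distribution function of $\varrho$, Gaussian integration by parts gives
$$\mathbb Ef_1(\theta+\xi)=\theta\,[\Psi(\theta)+\Psi(-\theta)].$$
The bracket lies in $[0,2]$, and it is within $e^{-bL}$ of $1$ when $|\theta|>t_1\sqrt L$. So the odd function $f_1$ satisfies (C).

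*Step 4: cutoffs.* By (4.3), $|\chi(y)-\chi(0)|\lesssim(1+|y|)^2e^{-\delta L}J(y)$. Since $\mathbb E\chi(\xi)=2\Psi(0)$, averaging this bound against $\phi$ shows that $|\chi(0)|\lesssim e^{-bL}$. Therefore, for a large fixed $K$,
$$|f_1|+|f_1'|\le e^{-bL+o(L)}(1+J)\quad\text{for }|y|\le K\sqrt L,$$
$$|f_1-y|+|f_1'-1|\le e^{-L}\quad\text{for }|y|\ge K\sqrt L-1 .$$
Note that $J\ge1$ for $|y|\ge\sqrt{2AL}$, and $J\le e^{o(L)}$ for $|y|\le\sqrt{2AL}+1$. Using smooth even cutoffs, interpolate from $0$ to $f_1$ on $\sqrt{2AL}\le|y|\le\sqrt{2AL}+1$. Likewise interpolate from $f_1$ to $y$ on $K\sqrt L-1\le|y|\le K\sqrt L$. The resulting $f$ satisfies (A), and it satisfies (B) for any $\delta_0<\min(b,B/2)$. Since $\|f-f_1\|_\infty\to0$, it also satisfies (C). ∎

### 4.2. Upper Bound

**Proposition 4.2.** *If $a>0$ and $t_1>\tau$, then $\mathcal R_p\le(1+o(1))S(t_1^2L/N)^{(1-q)/2}$.*

*Proof.* We may assume $p\ge2$. Let $f$ be as in Lemma 4.1. Then $\|f'\|_\infty\le N^{q/4+o(1)}$.

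*Step 1: equalizing variances.* Use $\lceil N^{3/4}\rceil$ samples to form the empirical variance $\widehat\sigma^2(x)$. Partition $D$ into cells of measure at most $S/N$. To each remaining sample add $(1-\widehat\sigma^2)_+^{1/2}$ times an independent field that takes i.i.d. standard normal values on the cells. The estimator is the kernel
$$F=N^{-1/2}f(Y),\qquad Y=\sqrt N\,\widehat k,$$
computed from these modified samples, with $N$ now denoting their number. By Jensen's inequality, averaging over the added noise removes the randomization without increasing the risk.

Condition on the first samples. The modified field is Gaussian, and its covariance operator is within $S/N$ of $\mathcal C$. Its sparsity level and covariance norm are at most $S(1+1/N)$. Its variance at $x$ is within $|\widehat\sigma^2(x)-\sigma_x^2|$ of $1$.

Let $D_0$ be the set where that variance is within $N^{-1/3}$ of $1$. Then $\mathbb P(x\notin D_0)\le2e^{-cN^{1/12}}$. All moments of $F(x,x')$ are bounded by powers of $N$, so Lemma 3.1 shows that the error outside $D_0\times D_0$ is negligible.

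The parameters $N$ and $S$ have changed only by factors $1+o(1)$. We may therefore work on $D_0$ and assume
$$|k(x,x)-1|\le N^{-1/3},\qquad\sup_x\int|k(x,x')|^qdx'\le S,\qquad\|\mathcal C\|\le S .$$

*Step 2: bias.* Fix $x,x'$ and let $\theta=\sqrt Nk(x,x')$. By (3.1), $Y=\nu^2\theta+\nu v\xi$, where $\nu=\nu_x$ is independent of $\xi$ and $v^2=\sigma_x^2\sigma_{x'}^2-\theta^2/N$. We consider three cases.

- If $1\le|\theta|\le L$, then $\mathbb E|Y-\theta-\xi|\lesssim N^{-1/3}$. Hence $\mathbb Ef(Y)=\mathbb Ef(\theta+\xi)+o(1)$, and (C) applies.
- If $|\theta|>L$, then $\mathbb P(|Y|\le K\sqrt L)$ is negligible. Since $\mathbb EY=\theta$, (A) gives $\mathbb Ef(Y)-\theta=o(1)$.
- If $|\theta|<1$, oddness gives $|\mathbb E[f(Y)\mid\nu]|\le\nu^2|\theta|\sup_{|\theta'|\le\nu^2}\mathbb E_\xi|f'(\theta'+\nu v\xi)|$. When $\nu^2\le3/2$, the supremum is $O(1)$ because $|f'(y)|\le e^{y^2/4}$. It is always at most $N$. Thus $|\mathbb Ef(Y)|\lesssim|\theta|$.

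In every case $|\mathbb Ef(Y)-\theta|\le(1+o(1))(t_1\sqrt L)^{1-q}|\theta|^q$. The Schur test yields
$$\|\mathbb EF-\mathcal C\|\le(1+o(1))\,S(t_1^2L/N)^{(1-q)/2}.\tag{4.4}$$

*Step 3: linearization.* We use Pisier's rotation argument [17]. Let $U'$ be an independent copy of $U$, and put
$$M=f'(Y),\qquad X(x,x')=N^{-1}M(x,x')\langle U_x,U'_{x'}\rangle .$$
Along the path $U\sin\vartheta+U'\cos\vartheta$, $0\le\vartheta\le\pi/2$, the derivative of $F$ has the law of $X+X^*$ at each $\vartheta$. The inequalities of Jensen and Minkowski give
$$\big[\mathbb E\|F-\mathbb EF\|^p\big]^{1/p}\le\pi\big[\mathbb E\|X\|^p\big]^{1/p}.\tag{4.5}$$

*Step 4: the rows of $M$.* Fix $x$ and let $\bar\sigma^2=1+N^{-1/3}$. Outside an event of negligible probability, $|\nu_x-1|\le N^{-1/3}$. The set $\{x':|k(x,x')|>N^{-1/2}\}$ has measure at most $SN^{q/2}=e^{-(A+B)L+o(L)}$.

Off this set, for integers $3\le j\le2\sqrt L$, the inequality $|Y|\ge j$ implies $|\zeta_x|\ge(j-3)\bar\sigma+\frac12$. Lemma 3.2 with $r=L^2$ shows that, outside an event of negligible probability,
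$$|\{x':|Y(x,x')|\ge j\}|\le e^{o(L)}\big(e^{-j^2/2}+e^{-(A+B)L}\big),\qquad0\le j\le2\sqrt L .$$
Multiplied by $J(j+1)^2$, the right side is at most $e^{-AL+o(L)}$. Also $J$ is constant beyond $\sqrt{2L}$. Summing over $j$ and using (A) and (B), we obtain
$$\int M(x,x')^2dx'\le e^{-(A+\delta_0)L},\qquad|\{x':M(x,x')\ne0\}|\le\frac{NS}L,\qquad|U_x|^2\le2N.\tag{4.6}$$
The middle bound uses $e^{-AL+o(L)}=SN^{q+o(1)}$ and $q<1$.

We also need that, with probability at least $1-e^{-N}$,
$$\Big|\int_T\psi(x)U_x\,dx\Big|\lesssim\sqrt{NS}\,\|\psi\|_{L^2}\quad\text{for all }\psi\text{ and all }T\text{ with }|T|\le NS/L.\tag{4.7}$$
Consider the convex function $\Phi(e)=\|(|\langle e,U_\cdot\rangle|-3\sqrt{2L})_+\|_{L^2}$ on $\mathbb R^N$. By the usual net argument, the unit ball lies in the convex hull of at most $5^N$ vectors of norm $2$. Apply Lemma 3.2 to each of them, with $\bar\sigma=3$, covariance norm $4S$ and $r=3N$. This gives $\sup_{|e|\le1}\Phi(e)\lesssim\sqrt{NS}$. Hence $\|\langle e,U_\cdot\rangle\|_{L^2(T)}\lesssim\sqrt{NS}$ for unit $e$, which proves (4.7).

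*Step 5: fluctuations.* Let $G$ be the set of $x$ satisfying (4.6) if (4.7) holds, and let $G=\emptyset$ otherwise. By Lemma 3.1, replacing $X$ with $X_0=X\mathbf 1_{G\times G}$ has negligible cost.

Given $U$, the operator $X_0$ is centered Gaussian. Write $\mathbb E'$ for expectation over $U'$. For unit $\psi$,
$$\mathbb E'\|X_0\psi\|^2\le\frac S{N^2}\iint_{G\times G}|U_x|^2M(x,x')^2\psi(x')^2\,dx\,dx',$$
$$\mathbb E'\|X_0^*\psi\|^2=\frac1{N^2}\int_G\sigma_{x'}^2\Big|\int_GM(x,x')\psi(x)U_x\,dx\Big|^2dx' .$$
By (4.6), (4.7) and the symmetry of $M$, both are $\lesssim\varsigma^2$, where $\varsigma^2=(S/N)e^{-(A+\delta_0)L}$. Also $\mathbb E'\|X_0\|_{\rm HS}^2\lesssim\varsigma^2/S$. Theorem A.2 with $m=2\lceil L\rceil$ gives
$$\big[\mathbb E'\|X_0\|^p\big]^{1/p}\lesssim\sqrt L\,\varsigma=SN^{-(1-q)/2}e^{-\delta_0L/2+o(L)}.$$
Combine this with (4.4) and (4.5). ∎

### 4.3. Least Favorable Priors

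Fix $0<t<\tau$ and $\epsilon\in(0,1/4)$, and set
$$\theta_0=t\sqrt L,\qquad\rho_1=\frac{\theta_0}{\sqrt N},\qquad n=\Big\lceil\frac1{2\epsilon S}\Big\rceil,\qquad s=\frac{1-2\epsilon}{\epsilon}\,\rho_1^{-q}.\tag{4.8}$$
Then $n=e^{L+o(L)}$, $s=e^{BL+o(L)}$, $s\to\infty$ and $s\rho_1\to0$. Moreover,
$$1+(1+\epsilon)s\rho_1^q\le2nS,\qquad\frac{s\rho_1}{2n}\sim(1-2\epsilon)S\rho_1^{1-q}.\tag{4.9}$$
Our prior $\Pi$ on $\mathbb R$ equals $\frac sn(\delta_{\theta_0}+\Pi')$, with the remaining mass placed at zero. For $a=0$ we take $\Pi'=0$. For $a>0$ we obtain $\Pi'$ by duality, an approach developed for functional estimation in [6, 14, 18]. A check accent denotes reflection of a measure about zero.

**Lemma 4.3.** *Let $a>0$. There are $\delta>0$ and positive measures $\Pi'$ on $[-L,L]$, of mass at most $3e^{-\delta L}$, such that*
$$\mathrm{TV}\big((\Pi*\phi)^{\otimes n},(\check\Pi*\phi)^{\otimes n}\big)\to0 .$$

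*Proof.* Let $\sup_{\mathcal H}h(t)=-3\delta<0$ and $W(y)=e^{AL}\phi(y)+e^{-BL-|y|}$. We claim that, for large $L$, some signed measure $\mu$ satisfies
$$\int e^{|\theta|}d|\mu|(\theta)\le e^{-\delta L},\qquad\int\frac{((\delta_{\theta_0}-\mu)*\phi)^2}W\le e^{-2\delta L}.\tag{4.10}$$
Otherwise $e^{\delta L}\phi(\cdot-\theta_0)$ lies outside the set
$$\Big\{\mu*\phi+\psi:\ \int e^{|\theta|}d|\mu|\le1,\ \|\psi\|_{L^2(1/W)}\le1\Big\},$$
which is convex and has nonempty interior in $L^2(1/W)$. Separation gives $f\in L^2(W)$ such that $g=f*\phi$ satisfies
$$\sup_{\theta\in\mathbb R}e^{-|\theta|}|g(\theta)|+\|f\|_{L^2(W)}=1,\qquad g(\theta_0)\ge e^{-\delta L}.$$
The function $g$ is entire. Cauchy–Schwarz, applied with each term of $W$, gives
$$|g(w_1+iw_2)|\le e^{w_2^2/2}\min\big\{e^{(w_1^2-AL)/2},\ e^{(BL+|w_1|)/2}\big\}.$$
So $h_0(z)=L^{-1}\log|g(\sqrt Lz)|$ satisfies the constraints of $\mathcal H(A,B)$ up to an additive $|\alpha|/\sqrt L$. Since $|\alpha|/\sqrt L-\delta(\alpha-t)^2/2\le t/\sqrt L+1/(2\delta L)$, we have
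$$(1-\delta)h_0+\delta Q_t-\delta-\frac t{\sqrt L}-\frac1{2\delta L}\in\mathcal H(A,B).$$
Here $\delta<1$, because the constant $-A/2$ belongs to $\mathcal H$. The displayed function is at least $-2\delta-o(1)$ at $t$, a contradiction. This proves (4.10).

Take $\Pi'=\mu^-+\check\mu^++e^{-\delta L-|\theta|}d\theta$. Then $\Pi-\check\Pi$ is $s/n$ times the difference between $\delta_{\theta_0}-\mu$ and its reflection. Also
$$\check\Pi*\phi\gtrsim\phi+\frac sne^{-\delta L-|y|}\ge\frac{s^2}ne^{-\delta L-o(L)}W .$$
By (4.10), $n\,\chi^2(\Pi*\phi\,\|\,\check\Pi*\phi)\le e^{-\delta L+o(L)}$, so the product laws merge in total variation. Finally, restricting $\Pi'$ to $[-L,L]$ changes each product law by $O(se^{-L})=o(1)$. ∎

Define the *weight* of $\theta\in\mathbb R^n$ as $\sum_{j:\theta_j\ne0}\max(1,|\theta_j|/\theta_0)$. Call $\theta$ *light* if its weight is at most $(1+\epsilon)s$. Under $\Pi^{\otimes n}$ the weight has mean $(1+o(1))s$. Its summands are bounded by $1$ if $a=0$, and by $L$ if $a>0$. Bernstein's inequality therefore gives
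$$\mathbb P(\theta\text{ is not light})=o(1/s),\tag{4.11}$$
even after conditioning on any one coordinate.

Let $v=(1-\epsilon)N^{-1/2}\theta\,\mathbf 1\{\theta\text{ light}\}$, padded with zeros to length $2n-1$.

**Lemma 4.4.** *Let $\Gamma$ be a correlation matrix of size $2n-1$ such that the absolute row sums of $\Gamma-I$ are at most $\epsilon$. Let $P_\pm$ be the mixture, over $\theta\sim\Pi^{\otimes n}$, of*
$$\mathcal N\left(0,\begin{pmatrix}1&\pm v^\top\\ \pm v&\Gamma\end{pmatrix}\right)^{\otimes N}.$$
*Then $\mathrm{TV}(P_+,P_-)\to0$, uniformly in $\Gamma$.*

*Proof.* Let $g\in\mathbb R^N$ collect the first coordinates. Given $g$, an orthogonal transformation of the sample index turns the remaining data into two independent parts:
$$Z\sim\mathcal N(\pm|g|v,\,\Gamma-vv^\top),\qquad Z'\sim R_v:=\mathcal N(0,\Gamma-vv^\top)^{\otimes(N-1)}.$$
Replacing the law of $Z$ with $\mathcal N(\pm\sqrt Nv,\Gamma)$ costs $O(|v|)=O(s\rho_1)=o(1)$ in total variation, on average over $g$. Since $\Gamma\succeq(1-\epsilon)^2I$, for light $\theta$ this law can be simulated from $y\sim\mathcal N(\pm\theta,I_n)$. It therefore suffices to compare the two mixtures for $(y,Z')$.

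*Case $a>0$.* We have $\mathrm{KL}(R_v\|R_0)\lesssim N|v|^4\lesssim(s\rho_1L)^2\to0$. So $Z'$ can be dropped, and Lemma 4.3 applies.

*Case $a=0$.* Now $t^2<2$ and $s=e^{o(L)}$. We compare each mixture with $P_0=\mathcal N(0,I_n)\otimes R_0$ through a truncated second moment, as in sparse detection [12]. By symmetry, consider the plus sign.

Choose $\eta>0$ with $t^2(\frac12+\eta)<1$. If $\theta$ has support $T$, put
$$\mathcal L_T=\mathbf 1\{\theta\text{ light}\}\,\frac{dR_v}{dR_0}\prod_{j\in T}e^{\theta_0y_j-\theta_0^2/2}\,\mathbf 1\{y_j\le(1+\eta)\theta_0\}.$$
Let $\mathcal L$ be its average over $T$. It is at most the likelihood ratio of the mixture, and
$$\mathbb E_0\mathcal L\ge1-o(1)-2se^{-\eta^2\theta_0^2/2}\to1 .$$
A Gaussian integral gives $\mathbb E_0\big[\frac{dR_v}{dR_0}\frac{dR_{v'}}{dR_0}\big]=(1-(v^\top\Gamma^{-1}v')^2)^{-(N-1)/2}$. Since $v^\top\Gamma^{-1}v'=o(1)$ uniformly,
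$$\mathbb E_0[\mathcal L_T\mathcal L_{T'}]\le\exp\Big(\sum_{j\in T'}c_j\Big),\qquad c_j=\theta_0^2\Big[(\tfrac12+\eta)\mathbf 1\{j\in T\}+o(1)\sum_{l\in T}|(\Gamma^{-1})_{jl}|\Big].$$
The absolute row sums of $\Gamma^{-1}$ are at most $2$. For light $\theta$, it follows that $\sum_jc_j\lesssim sL$ and $\max_jc_j\le(1-c)L$ for some $c>0$. Averaging over $T'$ gives at most
$$\exp\Big(\frac sn\sum_j(e^{c_j}-1)\Big)\le\exp\Big(\frac sne^{(1-c)L}\sum_jc_j\Big)=1+o(1).$$
Thus $\mathcal L\to1$ in $L^1(P_0)$, which proves the claim. ∎

### 4.4. Proof of Theorem 2.5

For $a>0$, the upper bound follows from Proposition 4.2 by letting $t_1\downarrow\tau$. For $a=0$, it follows from Theorem 2.2 by letting $\eta\downarrow0$.

For the lower bound we embed matrices in operators, as in [2]. We then test one row at a time, as in [7].

*Step 1: embedding.* Split $D$ into $2n$ slabs of equal volume. Let $\varphi_i:D\to[0,1]$ be continuous, supported in slab $i$, and equal to $1$ on a set $D_i$ of measure $(1-\epsilon)/(2n)$. Let $\Sigma$ be a correlation matrix with $\max_i\sum_j|\Sigma_{ij}|^q\le2nS$, and let $X\sim\mathcal N(0,\Sigma)$.

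The field $\sum_iX_i\varphi_i$ is continuous, has maximal variance one, and satisfies Assumption 2.1. The compression of its covariance operator to the span of the $\mathbf 1_{D_i}$ has matrix $\frac{1-\epsilon}{2n}\Sigma$.

*Step 2: the prior.* Draw uniform signs $\omega_i$ and entries $\theta_{ij}\sim\Pi$, for $i,j\le n$, all independent. In the matrix $(\omega_i\theta_{ij})$, simultaneously set to zero every row and column that is not light. Multiply by $(1-\epsilon)N^{-1/2}$ to obtain $\Theta$, and put
$$\Sigma=\begin{pmatrix}I&\Theta\\ \Theta^\top&I\end{pmatrix}.$$
The absolute row sums of $\Sigma-I$ are at most $(1+\epsilon)s\rho_1\to0$. Together with (4.9), this shows that $\Sigma$ is admissible in Step 1.

*Step 3: each sign is hidden.* Fix $i$. Row $i$ has $O(s)$ nonzero entries on average. By (4.11), with probability $1-o(1)$ this row is light, and so is every column in which it is nonzero.

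On that event row $i$ is not truncated. The other rows are truncated exactly as they would be if row $i$ were zero. Conditioning on those rows and applying Lemma 4.4, we find that the laws of the data given $\omega_i=1$ and $\omega_i=-1$ are $o(1)$ apart in total variation.

*Step 4: the loss.* Let $\ell=(1-\epsilon)^2s\rho_1$. By Chebyshev's inequality and Step 3, $\omega_i(\Theta\mathbf 1)_i\ge\ell$ with probability $1-o(1)$. Given any estimator $\widetilde\Theta$, let $y_i$ be the projection of $(\widetilde\Theta\mathbf 1)_i$ onto $[-\ell,\ell]$. Step 3 gives $\mathbb E[\omega_iy_i]=o(\ell)$. Hence
$$\mathbb E\|\widetilde\Theta-\Theta\|\ge\frac1n\sum_i\mathbb E\big|((\widetilde\Theta-\Theta)\mathbf 1)_i\big|\ge\frac1n\sum_i\mathbb E[\ell-\omega_iy_i]-o(\ell)=(1-o(1))\ell .$$
By Step 1 and (4.9),
$$\mathcal R_p\ge\mathcal R_1\ge(1-o(1))(1-\epsilon)^3(1-2\epsilon)\,S(t^2L/N)^{(1-q)/2}.$$
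Let $\epsilon\downarrow0$ and $t\uparrow\tau$. ∎

## 5. The Constant and the Limits of Thresholding

We use standard facts about subharmonic functions from [19].

*Proof of Theorem 2.7(i).* The scaling $h\mapsto r^2h(\cdot/r)$ gives $\tau(A,B)^2=A\,\tau(1,B/A)^2$. The class $\mathcal H(1,B)$ grows with $B$, which proves monotonicity. Next,
$$V-Q_t=\min\Big\{\big(\alpha-\tfrac t2\big)^2+\frac{t^2-2A}4,\ \frac{B+(\alpha-t)^2}2\Big\}.\tag{5.1}$$
Thus $Q_{\sqrt{2A}}\in\mathcal H(A,B)$, and $\tau^2\le2A$.

*The value at $a=0$.* Let $h\in\mathcal H(1,0)$. The function $h+\frac12\operatorname{Re}z^2$ is bounded above in vertical strips. It is at most $0$ on the line $\alpha=1/\sqrt2$ and at most $1$ on the line $\alpha=\sqrt2$. The three lines theorem gives $h(t)\le-\frac12(t-\sqrt2)^2$ between these lines. For $0<t\le1/\sqrt2$ we have $h(t)\le V(t)\le-1/4$. So $\Lambda(0)=2$.

*Strict inequality for $B>0$.* Let $t^2=2A-4\epsilon\ge A$ and $\zeta=12(z-t)/\sqrt A$. Put
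$$g(z)=\log|2e^\zeta-e^{2\zeta}|,\qquad h=Q_t+\epsilon g .$$
Then $h$ is subharmonic and $h(t)=0$. On $\mathbb R$ we have $g\le3\zeta^2$, so $h\le0$ there for small $\epsilon$.

On $\mathbb C$ we have $g\le\log3+\max(\operatorname{Re}\zeta,2\operatorname{Re}\zeta)$. In particular $g\le-1$ for $\alpha\le3t/4$, so there $\epsilon g$ is below the first expression in (5.1). For small $\epsilon$ the same holds for $\alpha>3t/4$, where $(\alpha-t/2)^2$ is at least $A/16$ and grows quadratically. Since $B>0$, the function $\epsilon g$ is also below the second expression when $\epsilon$ is small. Thus $h\in\mathcal H(A,B)$, and $\tau^2<2A$.

*The lower bound $4/\pi$.* Take $A=1$ and $t_*=2/\sqrt\pi$. Parametrize the right half-plane by $z=t_*\cos w$, where $w=w_1+iw_2$ and $0\le w_1\le\pi/2$. Define
$$h^*=\frac1\pi\operatorname{Re}(\sin2w-2w)=\frac1\pi\big(\sin2w_1\cosh2w_2-2w_1\big).$$
A direct computation gives
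$$\pi\Big(\frac{|z|^2-1}2-h^*\Big)=(1-\sin2w_1)\cosh2w_2+\cos2w_1+2w_1-\frac\pi2.\tag{5.2}$$
This vanishes at $w_1=\pi/4$. Hence, for $h\in\mathcal H(1,B)$, the subharmonic function $h(t_*\cos w)-h^*$ is nonpositive on both edges of the strip $0\le w_1\le\pi/4$. It is at most $O(e^{2|w_2|})$ in the strip, so it is nonpositive throughout by the Phragmén–Lindelöf principle.

It follows that $h(t)\le h^*(t)<0$ for $t_*/\sqrt2\le t<t_*$. For smaller $t>0$ we have $h(t)\le V(t)<0$. Hence $\tau(1,B)\ge t_*$.

*The limit as $B\to\infty$.* Extend $h^*$ evenly in $\alpha$. It is continuous, and it is harmonic off the imaginary axis and the real rays $|\alpha|\ge t_*$. Each point of these sets other than $\pm t_*$ is a local minimum. The points $\pm t_*$ are removable, so $h^*$ is subharmonic. Also $h^*\le0$ on $\mathbb R$, $h^*(t_*)=0$, and $h^*\le|\alpha\beta|+1$.

With $r=2w_1-\pi/2$, the right side of (5.2) is at least $1-\cos r-\sin r+r$. This is nonnegative for $|r|\le\pi/2$, so $2h^*\le|z|^2-1$. Consequently, for small $\epsilon>0$, the function
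$$h_1=(1-2\epsilon)h^*+\epsilon Q_{t_*}$$
vanishes at $t_*$, is nonpositive on $\mathbb R$, and satisfies $2h_1\le|z|^2-(1-2\epsilon)$.

It remains to correct its growth at infinity. The function $R|\operatorname{Im}\sqrt{R^2+z^2}|$ is subharmonic. It is at most $R|\beta|$, and it is at most $|z|^2/2$ by the inequality $|1+w|\le1+\operatorname{Re}w+|w|^2/2$. Therefore
$$g_R=\max\Big\{R\big|\operatorname{Im}\sqrt{R^2+z^2}\big|-\tfrac12,\ Q_{\sqrt2}\Big\}\in\mathcal H(1,R^2).$$
As $R\to\infty$, $g_R\to\max\{|\alpha\beta|-\frac12,Q_{\sqrt2}\}$ locally uniformly. On the unit circle,
$$(1-2\epsilon)|\alpha\beta|+\epsilon\,\frac{\beta^2-\alpha^2}2<\max\Big\{|\alpha\beta|,\ \frac{\beta^2-\alpha^2}2\Big\}.$$
By homogeneity, $h_1<g_R$ on some large circle once $R$ is large. Take $\max(h_1,g_R)$ inside that circle and $g_R$ outside. This function vanishes at $t_*$ and belongs to $\mathcal H(1-2\epsilon,B')$ for some finite $B'$. By scaling, $\lim_{B\to\infty}\tau(1,B)^2\le t_*^2/(1-2\epsilon)$. Let $\epsilon\downarrow0$. ∎

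*Proof of Theorem 2.7(ii).* Fix $0<t<t'<\sqrt{2(1-a)}$, and use the parameters (4.8) and the embedding of Subsection 4.4. The compression of $\widehat{\mathcal C}_\rho$ is $\frac{1-\epsilon}{2n}$ times the thresholded sample covariance matrix $\widehat\Sigma_\rho$.

*Case 1: $\rho\le t'\sqrt{L/N}$.* Take $\Sigma=I$. Given the samples of the first coordinate, the off-diagonal entries in the first row of $\widehat\Sigma$ are i.i.d. centered normal. Their variance is $(1+o_{\mathbb P}(1))/N$. With probability tending to one, at least $e^{(1-t'^2/2)L-o(L)}$ of them exceed $t'\sqrt{L/N}$. The Euclidean norm of this row shows that the risk is at least
$$SN^{-1/2}e^{(1-t'^2/2)L/2-o(L)}.$$
Since $1-t'^2/2>a$, this exceeds the claimed bound, which equals $SN^{-1/2}e^{aL/2+o(L)}$.

*Case 2: $\rho>t'\sqrt{L/N}$.* Let $\Sigma$ have off-diagonal entries $\rho_1$ within one block of size $\lfloor s\rfloor$, and agree with $I$ elsewhere. It is admissible by (4.9). By Chebyshev's inequality, each such entry survives thresholding with probability $O(1/L)$. Its thresholded value therefore has mean $o(\rho_1)$, by Cauchy–Schwarz.

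The diagonal bias is nonpositive. Testing against the normalized indicator of the block gives
$$\mathbb E\|\widehat\Sigma_\rho-\Sigma\|\ge\|\mathbb E\widehat\Sigma_\rho-\Sigma\|\ge(1-o(1))s\rho_1 .$$
Apply (4.9), then let $\epsilon\downarrow0$ and $t\uparrow\sqrt{2(1-a)}$. ∎

## 6. Conclusions, Discussion, and Future Directions

This paper has replaced the order bound of [1] with the exact asymptotic minimax risk over the sparse class. The constant depends on how fast the sample size grows, and thresholding attains it only when that growth is subpolynomial.

Three questions remain open. First, our estimators are tuned with $S$ and, for $a>0$, with $q$, whereas the threshold in [1] is computed from the data. We do not know whether the exact constant can be attained adaptively. Second, for $0<a<1$ we have characterized $\Lambda(a)$ variationally, but have no closed form. Third, Theorem 2.5 gives no exact constant when $N\asymp\log(1/S)$ or $a\ge1$.

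## Appendix A. Two External Results

**Theorem A.1** (Ohsawa–Takegoshi [16], in one variable). *There is an absolute constant $c$ with the following property. If $\psi$ is subharmonic on $\mathbb C$ and $\psi(t)>-\infty$, then some entire function $F$ with $F(t)=1$ satisfies*
$$\int_{\mathbb C}\frac{|F(z)|^2e^{-\psi(z)}}{(1+|z-t|^2)^2}\,d\alpha\,d\beta\le c\,e^{-\psi(t)}.$$

**Theorem A.2** (noncommutative Khintchine inequality [5, 15]). *Let $X$ be a centered Gaussian Hilbert–Schmidt operator, let $m\ge2$ be even, and let $\|\cdot\|_m$ be the Schatten norm. With an absolute constant $c$,*
$$\big[\mathbb E\|X\|_m^m\big]^{1/m}\le c\sqrt m\,\max\big\{\|(\mathbb EXX^*)^{1/2}\|_m,\ \|(\mathbb EX^*X)^{1/2}\|_m\big\}.$$
*In particular, if $\|\mathbb EXX^*\|\vee\|\mathbb EX^*X\|\le\varsigma^2$ and $\mathbb E\|X\|_{\rm HS}^2\le r\varsigma^2$, then $[\mathbb E\|X\|^m]^{1/m}\le c\sqrt m\,r^{1/m}\varsigma$.*
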